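# OPTIMAL RATES FOR SOLVING THE IMPLICIT EQUATIONS OF NEGATIVE DOMINANT STIFF SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexander proved that the modified Newton method attains any prescribed contraction rate near a smooth solution of a stiff system whose Jacobian is essentially negative dominant and slowly varying. We determine what remains possible without slow variation, and what is possible uniformly in the dimension $N$. Let $\delta$ be the margin of dominance, and consider the equation of a multistep or diagonally implicit formula, with a step size restriction independent of stiffness and a known bound $R$ for the initial error in the maximum norm. Without slow variation, the least worst-case error of a deterministic algorithm using $m<N$ evaluations of the vector field and all its derivatives is exactly $(1-\delta/2)^mR$. The signs of the residual suffice to attain it. With entrywise slow variation, the infimum of the rates attainable on neighborhoods independent of $N$ is $1-\delta$. For the modified Newton method it is $2(1-\delta)/\delta$ when $\delta>2/3$, and no rate below one is attainable when $\delta\le2/3$. Better rates require neighborhoods of radius $O(N^{-2})$, and this order is sharp.

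## 1. SETTING, RESULTS, CONTEXT

**1.1. Two model problems.** Consider the uncoupled system $y_i'=-g_i(y_i)$, $1\le i\le N$, with increasing functions $g_i$. A backward Euler step consists of $N$ scalar equations, and a single evaluation of the vector field bisects them all. The error bound is halved, however large the derivatives $g_i'$ are and however quickly they change.

Now couple the components through their mean $\bar y$:

$$y_i'=-\Lambda\left(y_i+\frac{\kappa'}{\nu}\,\chi(\nu\bar y)\right),\qquad \chi(v)=v-2\arctan v, \tag{1.1}$$

where $\Lambda\gg1$ and $0<\kappa'<1$. The diagonal of the Jacobian still dominates. Each entry varies slowly relative to that diagonal, even for $\nu$ of order $N^2$. Nevertheless, for $\kappa'>1/3$ and large $\Lambda$, the modified Newton method diverges from points at distance $O(1/\nu)$ from the solution; see §6.

These examples raise two questions. How much of the efficiency of bisection survives coupling? And how much can Jacobians add to it?

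**1.2. The implicit equation.** A multistep formula, or a stage of a diagonally implicit Runge-Kutta formula, applied to $y'=f(t,y)$ in $\mathbb R^N$ requires a zero $y^*$ of

$$G(y):=\psi+af(t,y)-y. \tag{1.2}$$

The vector $\psi$ is known, and $a=\alpha h>0$ is proportional to the step size. Put $J=f_y$. The iteration

$$y^{n+1}=y^n+M^{-1}G(y^n) \tag{1.3}$$

is the modified Newton method when $M$ equals $M_0:=I-a_0J(t_0,y_0)$, a matrix that may have been saved from an earlier step.

We write $|\cdot|$ for the maximum norm and its matrix norm, $\|\cdot\|_1$ for the sum norm, and $B(x,R)$ for the closed cube of radius $R$ about $x$. The $e_i$ are the coordinate vectors, and $\mathbf 1$ is their sum. Throughout, $0<\delta<1$ and $\kappa:=1-\delta$. The following conditions are those of Alexander [1], who adapted them from Kreiss [10].

**Definition 1.1.** A real Jacobian $J$ is *negative dominant*, with constants $\delta$ and $\sigma>0$, if

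$$J_{ii}<-\sigma,\qquad \sum_{j\ne i}|J_{ij}|<\kappa|J_{ii}|\qquad\text{for all } i.$$

It is *essentially negative dominant*, with constants $\delta$ and $c>0$, if for all $i$ we have $J_{ii}<c$ and

$$\sum_{j\ne i}|J_{ij}|\le\begin{cases}\kappa|J_{ii}|+c,&J_{ii}<0,\\ c-J_{ii},&J_{ii}\ge0.\end{cases}$$

It is *slowly varying*, with constant $K>0$, if $|\partial J_{ij}|\le K\max\{|J_{ii}|,1\}$ for all $i,j$ and each first partial derivative $\partial$ in $t,y_1,\dots,y_N$.

Suppose the last two conditions hold in a tube about a smooth solution. Theorem 1 of [1] then gives, for each $k\in(0,1)$, neighborhoods independent of stiffness in which the modified Newton method contracts with rate $k$. The dimension is fixed in that analysis, and its effect on the neighborhoods is not tracked.

**1.3. Residuals and algorithms.** We need a class that also records the range of the stiffness.

**Definition 1.2.** Let $0\le\gamma\le\kappa$ and $0\le s\le S\le\infty$, with $s$ finite. A $C^1$ map $G:\mathbb R^N\to\mathbb R^N$ belongs to $\mathcal G(\delta,\gamma,s,S)$ if for every $y$ and $i$ there is a finite $\lambda\in[s,S]$ such that

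$$\|\nabla G_i(y)+(1+\lambda)e_i\|_1\le\kappa\lambda+\gamma. \tag{1.4}$$

If $J$ is essentially negative dominant and $ac\le\kappa$, then (1.2) satisfies (1.4) with $\gamma=ac$ and $\lambda=a\max\{-J_{ii},0\}$. Thus unrestricted stiffness corresponds to $s=0$, $S=\infty$. At the other extreme, $S=0$ means that $y\mapsto y+G(y)$ is a contraction with constant $\gamma$.

An *algorithm with $m$ evaluations* is a deterministic procedure that is given the parameters and a cube $B(y^0,R)$ containing $y^*$. It chooses $x^1,\dots,x^m\in\mathbb R^N$ adaptively, receives $G$ and its derivatives of every order at each of these points, and returns an approximation to $y^*$. Its other computations are unrestricted.

Let $E_m$ be the infimum, over such algorithms, of the worst-case error on the $C^\infty$ members of $\mathcal G(\delta,\gamma,s,S)$ that have a zero in $B(y^0,R)$.

**1.4. The main theorems.** Define

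$$b:=1+\delta s-\gamma,\qquad k_*:=\frac{2\gamma+(2-\delta)S-\delta s}{2(1+S)}, \tag{1.5}$$

with $k_*=1-\delta/2$ when $S=\infty$. Let $\operatorname{clip}_r$ replace each component of a vector by the nearest number in $[-r,r]$.

**Theorem 1.** *For all $m,N\ge1$,*

$$(6N+6)^{-m/N}k_*^mR\le E_m\le k_*^mR.$$

*If $N>m$, then $E_m=k_*^mR$. The iteration*

$$y^{n+1}=y^n+(1-k_*)\operatorname{clip}_{R_n}\!\big(G(y^n)/b\big),\qquad R_n=k_*^nR, \tag{1.6}$$

*satisfies $|y^n-y^*|\le R_n$ for all $n$. For this last assertion it suffices that $G$ be $C^1$ and satisfy (1.4) on a cube $B(y^0,R)$ containing $y^*$.*

Since $(6N+6)^{-1/N}\to1$, the rate $k_*$ is nearly optimal for large $N$ even when $m$ far exceeds $N$. For differential equations we obtain the following statement, in which slow variation plays no part.

**Corollary 1.3.** *Suppose that $y^*\in B(y^0,R)$, that $J$ is essentially negative dominant on this cube, and that $ac\le\kappa$. Then the iteration*

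$$y^{n+1}=y^n+\tfrac\delta2\left(1-\tfrac\delta2\right)^nR\,\operatorname{sgn}G(y^n),\qquad \operatorname{sgn}0:=1, \tag{1.7}$$

*has error at most $(1-\delta/2)^mR$ after $m$ evaluations.*

*If $N>m$, no algorithm with $m$ evaluations guarantees a smaller error. This holds for every $a,R,\sigma>0$, even if $f$ is restricted to autonomous $C^\infty$ fields with globally negative dominant Jacobian and an equilibrium within distance $2R$ of $\psi=y^0$.*

An equilibrium is a smooth solution, and $a$ and $R$ may be arbitrarily small. Thus neither a short step nor an accurate predictor removes the obstruction.

We next restore slow variation and ask for neighborhoods independent of $N$.

**Assumption 1.1.** *The field $f$ is $C^2$ in a tube $U=\{(t,y):|y-y(t)|<\tau,\ T_0\le t\le T_1\}$ about a solution with $|y'|\le K_2$. In $U$ the Jacobian is essentially negative dominant and slowly varying. Moreover, $t,t_0\in[T_0,T_1]$ and $0<a,a_0\le\min\{1/2,\kappa/(2c)\}$.*

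We say that (1.3) *has rate $k$ at radius $r$* if the conditions

$$|t_0-t|,\ \ |y_0-y(t)|,\ \ |a_0/a-1|\le r,\qquad |G(y(t))|\le\tfrac12\delta(1-k)r \tag{1.8}$$

imply that $y\mapsto y+M^{-1}G(y)$ maps $B(y(t),r)$ into itself with Lipschitz constant at most $k$. For a smooth solution, $G(y(t))=\psi-y(t-a)+O(a^2)$. Hence the last condition in (1.8) follows from restrictions on $\psi$ and $h$ like those in [1].

**Theorem 2.** *Let Assumption 1.1 hold and let $0<k<1$. There is $r_0>0$, depending only on $k,\delta,K,K_2,\tau$, such that (1.3) has rate $k$ at radius $r>0$ in each of the following cases:*

(a) *$M$ is the diagonal part of $M_0$, $k>1-\delta$, and $r\le r_0$;*

(b) *$M=M_0$, $k>2(1-\delta)/\delta$, and $r\le r_0$;*

(c) *$M=M_0$ and $r\le r_0N^{-2}$.*

Part (c) is a version of Alexander's theorem, for exact Jacobians, with the dimension made explicit. Our last theorem shows that both thresholds and the exponent $-2$ are sharp.

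Fix $a,\sigma,K>0$ with $a\sigma\le1$. Call $f$ *admissible* if it is autonomous and $C^\infty$, and its Jacobian is negative dominant and slowly varying on all of $\mathbb R^N$, with constants $\delta,\sigma,K$.

**Theorem 3.** (a) *Let $0<k<1-\delta$ and $m\ge1$. There is $C=C(k,\delta,m)$ with the following property. If $N>m$ and $R\ge C/(KN^2)$, then every algorithm with $m$ evaluations has error greater than $k^mR$ for some admissible $f$ with $|y^*-y^0|\le R$ and an equilibrium within distance $2R$ of $\psi=y^0$.*

(b) *Let $0<k<2(1-\delta)/\delta$. There are $C=C(k,\delta)$ and, for each $N$, an admissible $f$ with $f(0)=0$ for which the following holds. Take $\psi=0$, so that $y^*=0$, and take $M=I-aJ(y^*)$. Whenever $|u|\ge C/(KN^2)$, the iteration (1.3) sends $u\mathbf 1$ to a point $u'\mathbf 1$ with $|u'|>k|u|$. If $\delta<2/3$, one may take $k>1$, and the iterates then diverge geometrically.*

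**1.5. Discussion.** Work on the Newton iteration for stiff problems after [1] includes the stopping error estimates of van Dorsselaer and Spijker [6] and the convergence analyses [4, 9]. These concern particular iterations. We know of no earlier lower bound for all algorithms on the class studied in [1].

Such bounds are known for related problems. Sikorski [13] proved that scalar bisection is optimal, and Sikorski and Woźniakowski [14] studied the complexity of contractive fixed points. Jang and Ryu [8] recently showed that higher derivatives do not accelerate the computation of fixed points of Euclidean contractions in high dimension. Bravo, Cominetti and Lee [3] optimize residual bounds over Halpern iterations in normed spaces. For contractions in the maximum norm, Chen, Li and Yannakakis [5] use the signs of the residual to exclude pyramids from the search region. Their query bound is polynomial in the dimension.

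Contractions form the nonstiff case $S=0$ of Theorem 1, where $k_*=\gamma$ is the familiar rate. Our contribution is the exact answer for every range $[s,S]$ of stiffness, including an unbounded one. The lower bound follows the resisting oracle principle of Nemirovsky and Yudin [12]. The difficulty is to lose no constant factor at any evaluation while preserving dominance and smoothness.

Nonlinear Jacobi and Gauss-Seidel methods under diagonal dominance go back at least to Moré [11]. Each sweep requires the solution of $N$ scalar equations, for which bisection has been proposed [15]. Sign iterations in optimization have also been related to the concentration of the Hessian on its diagonal [2]. Iteration (1.7) belongs to this family of ideas. It uses one evaluation per step, and its rate involves no condition number.

Finally, the estimate $2\kappa/(1-\kappa)$ and its threshold $\kappa=1/3$ are familiar from generalized Newton methods for piecewise linear systems [7]. They apply here because of Lemma 2.3, which controls the diagonal of the Jacobian independently of $N$.

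## 2. THE RESIDUAL AND THE JACOBIAN

**Lemma 2.1.** *Suppose that $G(y^*)=0$ and that (1.4) holds on the segment from $x$ to $y^*$. For each $i$ there is a finite $\lambda\in[s,S]$ with*

$$\left|\frac{G_i(x)}{1+\lambda}-(y_i^*-x_i)\right|\le\frac{\kappa\lambda+\gamma}{1+\lambda}\,|y^*-x|\le\kappa|y^*-x|. \tag{2.1}$$

*Proof.* The scalar mean value theorem gives $G_i(x)=-\nabla G_i(\xi)\cdot(y^*-x)$ for some $\xi$ on the segment. Apply (1.4) at $\xi$, and use $\gamma\le\kappa$. □

In particular, the zero is unique. The next lemma turns residuals into differential equations, with $\psi=0$.

**Lemma 2.2.** *Let $\delta<\delta'<1$, $\delta s>\max\{1,a\sigma\}$, and $G\in\mathcal G(\delta',0,s,S)$. Then the Jacobian of $f(y)=(G(y)+y)/a$ is negative dominant with constants $\delta,\sigma$, and $a|J_{ii}|\ge\delta s$. If also $G(y)=(1+\delta's)(P(y)-y)$ with $|P|\le R$, then $f$ has a zero in $B(0,2R)$.*

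*Proof.* Put $\kappa'=1-\delta'$. Row $i$ of $aJ$ is $-\lambda e_i+w$, with $\lambda\ge s$ and $\|w\|_1\le\kappa'\lambda$. Hence $-aJ_{ii}\ge\lambda-|w_i|\ge\delta s>a\sigma$, and

$$a\sum_{j\ne i}|J_{ij}|\le\kappa'\lambda-|w_i|\le\kappa'(\lambda-|w_i|)<\kappa a|J_{ii}|.$$

The zeros of $f$ are the fixed points of $(1+1/(\delta's))P$. This map sends $B(0,2R)$ into itself, so Brouwer's theorem applies. □

For the rest of this section let Assumption 1.1 hold. Write $A=I-aJ$ and $d_i=A_{ii}$. The restrictions on $a$ give $d_i\ge1/2$ and $a\max\{|J_{ii}|,1\}\le d_i$, for either sign of $J_{ii}$. Definition 1.1 and $ac\le\kappa$ therefore yield

$$\sum_{j\ne i}|A_{ij}|\le\kappa d_i,\qquad |\partial A_{ij}|\le Kd_i. \tag{2.2}$$

The second inequality alone would let $\log d_i$ vary by $2KNr$ on a cube of radius $r$. The first inequality, together with the fact that $A$ is a Jacobian, removes the dimension.

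**Lemma 2.3.** *Let $Q=B(y(t),r)$, with $r+2\sqrt{r/K}<\tau$. Then*

$$\min_Qd_i(t,\cdot)\ge\left(1-8\sqrt{Kr}\right)\max_Qd_i(t,\cdot).$$

*Proof.* Let the maximum $d^+$ and minimum $d^-$ be attained at $x^+$ and $x^-$. Put $g=-G_i$ and $\ell=2\sqrt{r/K}$. By (2.2), $\partial_ig=d_i$ and $\|\nabla g\|_1\le2d_i$. A displacement of at most $\ell$ along $e_i$ changes $\log d_i$ by at most $K\ell$. Hence the oscillation of $g$ on each of $Q$ and $Q+\ell e_i$ is at most $4re^{K\ell}d^+$. It follows that

$$\begin{aligned}\ell e^{-K\ell}d^+&\le g(x^++\ell e_i)-g(x^+)\\&\le g(x^-+\ell e_i)-g(x^-)+8re^{K\ell}d^+\\&\le\ell e^{K\ell}d^-+8re^{K\ell}d^+.\end{aligned}$$

Thus $d^-/d^+\ge e^{-2K\ell}-8r/\ell\ge1-8\sqrt{Kr}$. □

## 3. CONVERGENCE OF THE ITERATIONS

*Proof of the upper bounds in Theorem 1 and Corollary 1.3.* For finite $\lambda\in[s,S]$ put

$$p=\frac{\kappa\lambda+\gamma}{1+\lambda},\qquad q=\frac b{1+\lambda},\qquad k(\lambda)=\frac{(\gamma-\delta s/2)+\lambda(1-\delta/2)}{1+\lambda}.$$

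Since $\gamma\le\kappa$, the function $k(\lambda)$ is increasing, so $k(\lambda)\le k_*$. Since $\lambda\ge s$, we have $p\le k(\lambda)$ and $q+p\le1$. Also $q-p=1-2k(\lambda)$. Therefore

$$p\le k_*,\qquad q+p\le1,\qquad q-p\ge1-2k_*. \tag{3.1}$$

Assume $|y^n-y^*|\le R_n$. The case $R_n=0$ is trivial, so rescale to $R_n=1$. Fix $i$ and take $\lambda$ from Lemma 2.1 with $x=y^n$. By symmetry suppose that $G_i(y^n)\ge0$. Put $\Delta=y_i^*-y_i^n$ and $\theta=\min\{G_i(y^n)/b,1\}$. By (2.1) and (3.1),

$$\Delta\ge\theta q-p=\theta(q-p)-(1-\theta)p\ge(1-k_*)\theta-k_*.$$

If $\theta<1$, we likewise have

$$\Delta\le\theta q+p=\theta(q+p)+(1-\theta)p\le(1-k_*)\theta+k_*.$$

If $\theta=1$, the same upper bound reads $\Delta\le1$, which holds by assumption. The increment in (1.6) is $(1-k_*)\theta$, so $|y_i^{n+1}-y_i^*|\le k_*$. This completes the induction. The cubes $B(y^n,R_n)$ are nested, so only values in the first cube are used.

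For (1.7), again rescale the current error bound to one. By (2.1), $G_i(y^n)\ge0$ implies $\Delta\in[-\kappa,1]$. This interval has midpoint $\delta/2$ and radius $1-\delta/2$. The other sign is symmetric, and the cubes are again nested. □

*Proof of Theorem 2.* Assume (1.8) and put $Q=B(y(t),r)$. Take $r_0$ small enough that Lemma 2.3 applies and $(1+K_2)r_0<\tau$. Let $\Omega\subset U$ consist of $\{t\}\times Q$ and the segment from $(t_0,y_0)$ to $(t,y_0)$. Let $D=\operatorname{diag}(D_i)$ be the diagonal part of $M_0$.

We have $D_i\ge1/2$ and $|D_i-d_i(t_0,y_0)|\le r\,d_i(t_0,y_0)$. Along the segment, $\log d_i$ changes by at most $Kr$. With Lemma 2.3 these facts give

$$|d_i/D_i-1|\le\theta\quad\text{on }\Omega,\qquad \theta=O(\sqrt r)\quad(r\to0),$$

where the implied constant depends only on $K$. Decrease $r_0$ so that $\theta\le1$.

Write $D^{-1}A(t,y)=I+F(y)$ and $D^{-1}M_0=I+F_0$. Applying (2.2) with $a$ and with $a_0$ gives

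$$|F(y)|\le\kappa+2\theta\quad(y\in Q),\qquad |F_0|\le\kappa,\qquad |(I+F_0)^{-1}|\le1/\delta.$$

For $M=D$, the derivative of the iteration map is $-F(y)$. For $M=M_0$, it is $(I+F_0)^{-1}(F_0-F(y))$, whose norm is at most $(2\kappa+2\theta)/\delta$. In cases (a) and (b), respectively, these norms are at most $k$ when $r_0$ is small.

For (c), the entries of $D^{-1}A$ have first partial derivatives bounded by $2K$ on $\Omega$. Between $(t_0,y_0)$ and $(t,y)$, each therefore changes by at most $2K(r+2Nr)\le6KNr$. Moreover,

$$\left|D^{-1}\big(M_0-A(t_0,y_0)\big)\right|\le r\left|D^{-1}\big(I-A(t_0,y_0)\big)\right|\le6r.$$

So the derivative of the iteration map has norm at most $6(K+1)N^2r/\delta$. This is at most $k$ when $r\le r_0N^{-2}$ and $r_0$ is small.

In every case $|M^{-1}|\le2/\delta$. By (1.8), the center of $Q$ moves by at most $(1-k)r$. Hence $Q$ is mapped into itself. □

## 4. LOWER BOUNDS FOR ALL ALGORITHMS

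We maintain a box, every point of which could still be the zero. At each evaluation we shrink its longest side to a short interval far from the evaluation point. This makes the coupling error in (2.1) large, and all the other sides can then stay nearly as long as the upper bound permits. By translation we take $y^0=0$.

**Lemma 4.1.** *Let $S<\infty$, $0<\varepsilon<1/2$, and $0<\mu<(1-2\varepsilon)k_*$. For every algorithm with $m$ evaluations there is a $C^\infty$ map $G\in\mathcal G(\delta,\gamma,s,S)$, with a zero in $B(0,R)$, on which the error is at least $\varepsilon^{m/N}\mu^mR$. If $N>m$, the error is at least $\mu^mR$. Moreover,*

$$G(y)=b(P(y)-y),\qquad |P|\le R,\qquad |\partial_j\partial_lG_i|\le C_1/R,$$

*where $C_1$ is independent of $R$ and of the algorithm.*

*Proof.* Put

$$L=\frac{1+S}b-1\ge0,\qquad L'=\frac{\kappa S+\gamma}b\ge0.$$

By (1.5),

$$L+L'=2k_*(1+L)>0. \tag{4.1}$$

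Set

$$\eta=\big((1-2\varepsilon)k_*-\mu\big)(\varepsilon\mu)^mR,\qquad \zeta=\frac\eta{2(L+L')}.$$

Let $\varphi$ be a smooth probability density supported in $B(0,\zeta)$, obtained by scaling a fixed one.

*The boxes.* Start with $Q_0=B(0,R)$. Suppose that $Q_{n-1}=\prod_i[\xi_i-\rho_i,\xi_i+\rho_i]$ and that the algorithm chooses $x=x^n$. Put $\omega_i=1$ if $x_i\le\xi_i$, and $\omega_i=-1$ otherwise. Let $v=v^n$ be the corner with coordinates $v_i=\xi_i+\omega_i\rho_i$, and choose $j$ with $\rho_j$ maximal.

Define $Q_n\subset Q_{n-1}$ to be the box with corner $v$ and half-sides $\mu\rho_i$ for $i\ne j$, and $\varepsilon\mu\rho_j$ for $i=j$. All half-sides of $Q_0,\dots,Q_m$ are at least $(\varepsilon\mu)^mR$.

With $[\,\cdot\,]_+$ denoting the positive part, put

$$W_i(y)=v_i-\omega_i\big[L\omega_i(y_i-x_i)+L'|y-x|-\eta\big]_+.$$

For a map $u:\mathbb R^N\to\mathbb R^N$ define

$$(\Phi_nu)_i(y)=\begin{cases}\max\{u_i(y),W_i(y)\},&\omega_i=1,\\ \min\{u_i(y),W_i(y)\},&\omega_i=-1.\end{cases}$$

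We identify vectors with constant maps. The operation $\Phi_n$ has two properties.

(i) *If $u$ takes values in $Q_n$, then $\Phi_nu$ takes values in $Q_{n-1}$ and equals $v$ on $B(x,2\zeta)$.*

Indeed, $\omega_iW_i\le\omega_iv_i$ everywhere, with equality on $B(x,2\zeta)$, and $\omega_iu_i\le\omega_iv_i$.

(ii) *If $z\in Q_n$ and $u=z$ on $B(z,\zeta)$, then $\Phi_nu=z$ on $B(z,\zeta)$.*

To prove this, fix $i$ and assume by symmetry that $\omega_i=1$. The definition of $Q_n$ gives

$$v_i-z_i\le2\mu\rho_i,\qquad z_i-x_i\ge(1-2\mu)\rho_i,$$

$$|z-x|\ge\omega_j(z_j-x_j)\ge(1-2\varepsilon)\rho_j\ge(1-2\varepsilon)\rho_i.$$

Using (4.1), we obtain

$$\begin{aligned}L(z_i-x_i)+L'|z-x|-(v_i-z_i)&\ge\big((1-2\varepsilon)(L+L')-2\mu(1+L)\big)\rho_i\\&=2(1+L)\big((1-2\varepsilon)k_*-\mu\big)\rho_i\ge2\eta.\end{aligned}$$

On $B(z,\zeta)$, the function $L(y_i-x_i)+L'|y-x|$ differs from its value at $z$ by at most $\eta/2$. Hence $W_i\le z_i$ there, which proves (ii).

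*The answers.* At $x^n$ we report the value and all derivatives of

$$y\mapsto b\Big(\big(\varphi*(\Phi_1\cdots\Phi_{n-1}v^n)\big)(y)-y\Big). \tag{4.2}$$

This map depends only on $x^1,\dots,x^n$. After $m$ answers, the algorithm returns its approximation. Choose $z\in Q_m$ whose distance from that approximation is at least the largest half-side of $Q_m$, and define

$$P=\varphi*(\Phi_1\cdots\Phi_mz),\qquad G(y)=b(P(y)-y).$$

By (i), $\Phi_n\cdots\Phi_mz=v^n$ on $B(x^n,2\zeta)$. The operations act pointwise, so $G$ agrees with (4.2) on $B(x^n,\zeta)$. Thus every answer was correct for $G$.

Property (i) also gives $|P|\le R$. Property (ii) gives $P(z)=z$, so $G(z)=0$. The second derivatives of $G$ are bounded by a constant times $R/\zeta^2$, which has the form $C_1/R$.

*Membership in the class.* Component $i$ of $\Phi_1\cdots\Phi_mz$ is continuous and piecewise affine. Its gradient on each piece is $0$ or $-Le_i\pm L'e_l$ for some $l$. Hence $\nabla G_i$ is everywhere a convex combination of the vectors

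$$-be_i,\qquad -(1+S)e_i\pm(\kappa S+\gamma)e_l\quad(1\le l\le N).$$

The first satisfies (1.4) with $\lambda=s$, because $1+s-b=\kappa s+\gamma$. The others satisfy it with $\lambda=S$. Condition (1.4) is jointly convex in the gradient and $\lambda$, so $G\in\mathcal G(\delta,\gamma,s,S)$.

*The error.* The product of the half-sides of $Q_m$ is $\varepsilon^m\mu^{mN}R^N$. The largest is therefore at least $\varepsilon^{m/N}\mu^mR$. If $N>m$, some index is never selected as $j$, and its final half-side is $\mu^mR$. □

*Proof of the lower bounds in Theorem 1.* We may assume $k_*>0$. Suppose first that $S<\infty$. If $N>m$, let $\varepsilon\to0$ and $\mu\to k_*$ in Lemma 4.1.

For arbitrary $N$, take $\varepsilon=1/(2N+2)$ and let $\mu\to(1-2\varepsilon)k_*$. The assertion follows from

$$\varepsilon(1-2\varepsilon)^N=\frac1{2N+2}\left(\frac N{N+1}\right)^N>\frac1{6N+6}.$$

The classes increase with $S$, so the case $S=\infty$ follows by passing to the limit. □

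*Proof of the lower bound in Corollary 1.3.* Fix $k$ with $0<k<1-\delta/2$, and fix $s>\max\{1,a\sigma\}/\delta$. For $\delta'>\delta$ close to $\delta$ and $S$ large, the rate (1.5) of $\mathcal G(\delta',0,s,S)$ exceeds $k$. Lemma 4.1, with $\mu=k$ and small $\varepsilon$, gives a residual on which the error is at least $k^mR$. Lemma 2.2 supplies the required vector field and equilibrium. Now let $k\to1-\delta/2$. □

*Proof of Theorem 3(a).* Choose $\delta'\in(\delta,1)$, $S>1/\delta$, $\varepsilon$ and $\mu$, depending only on $k$ and $\delta$, such that

$$k<\mu<(1-2\varepsilon)\frac{\kappa'S}{1+S},\qquad \kappa'=1-\delta'.$$

The fraction is the rate (1.5) of $\mathcal G(\delta',0,S,S)$. For $G$ in this class, in dimension $m+1$, put $g(x)=G(x)+(1+S)x$. Then $\|\nabla g_i\|_1\le\kappa'S$.

Partition $\{1,\dots,N\}$ into blocks $I_1,\dots,I_{m+1}$, each with at least $N/(2m+2)$ elements. Let $\Pi y\in\mathbb R^{m+1}$ be the vector of block means of $y$. Take $\psi=0$ and define

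$$af_l(y)=-Sy_l+g_i(\Pi y),\qquad l\in I_i. \tag{4.3}$$

Composition with $\Pi$ preserves the sum norm of a gradient. Hence the residual of (4.3) lies in $\mathcal G(\delta',0,S,S)$, now in dimension $N$. By Lemma 2.2, $J$ is negative dominant and $a|J_{ll}|>1$. The zero of the residual is obtained by repeating the coordinates of the zero of $G$ on the blocks.

All derivatives of (4.3) at $y$ are determined by $y$ and the value and derivatives of $G$ at $\Pi y$. An algorithm for (4.3), followed by $\Pi$, is thus an algorithm for $G$ with the same number of evaluations and no greater error. Apply Lemma 4.1 to it. For the resulting $G$, the original algorithm has error at least $\mu^mR>k^mR$.

The chain rule gives

$$a|\partial J_{lj}|\le\frac{C_1}R\left(\frac{2m+2}N\right)^2.$$

Since $a|J_{ll}|>1$, the Jacobian is slowly varying as soon as $KRN^2\ge C:=(2m+2)^2C_1$. Finally, Lemma 2.2 gives a zero of $G(x)+x$ in $B(0,2R)$. Repeating its coordinates gives the required equilibrium of (4.3). □

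## 5. CONSEQUENCES FOR CODES

In the worst case over all dimensions, slow variation and access to derivatives improve the optimal rate from $1-\delta/2$ to $1-\delta$. The number of evaluations per digit falls by the factor $\log(1-\delta)/\log(1-\delta/2)$, which tends to $2$ as $\delta\to0$. The diagonal of one Jacobian delivers all of this gain.

When a Newton iteration fails but a margin $\delta$ is known, (1.7) offers a fallback that needs no new matrix. It does need a bound for the initial error. Two evaluations can certify one, in the manner of an enclosure by upper and lower solutions.

**Proposition 5.1.** *Let $G\in\mathcal G(\delta,\gamma,0,\infty)$ have the zero $y^*$, and let $r>0$. If*

$$G(x+r\mathbf 1)\le0\le G(x-r\mathbf 1)\quad\text{componentwise}, \tag{5.1}$$

*then $|x-y^*|\le r(2-\delta)/\delta$. Conversely, (5.1) holds whenever $|x-y^*|\le r\delta/(2-\delta)$.*

*Proof.* Put $d=|x-y^*|$. By (2.1), a positive multiple of $G_i(x\pm r\mathbf 1)$ differs from $y_i^*-x_i\mp r$ by at most $\kappa(d+r)$. Thus (5.1) implies $d\le r+\kappa(d+r)$, and it is implied by $d+\kappa(d+r)\le r$. Solving for $d$ gives both assertions. □

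Neither implication depends on stiffness or slow variation. Hence (5.1) is also an alternative to the residual and displacement stopping tests compared in [1, §5].

The lower bounds have a definite scope. They count evaluations of the whole vector field at one point, and do not cover a cost model in which separate components can be evaluated cheaply at different points. The exponent $-2$ concerns dense Jacobians and the entrywise definition of slow variation. If each $f_i$ depends on at most $p$ components of $y$, the proof of Theorem 2(c) applies with $p$ in place of $N$. We have not determined the optimal rates for the coupled stages of a fully implicit Runge-Kutta formula.

## 6. THE COUPLED MODEL PROBLEM REVISITED

It remains to show that (1.1) attains the threshold for the modified Newton method.

*Proof of Theorem 3(b).* Choose $0<\kappa'<\kappa$ and $S>1/\delta$, depending only on $k$ and $\delta$, so that

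$$\beta:=\frac{\kappa'S}{1+S}\qquad\text{satisfies}\qquad\frac{2\beta}{1-\beta}>k.$$

In (1.1) take $\Lambda=S/a$ and $\nu=\delta KN^2/2$. We have $\chi(0)=0$, $\chi'(0)=-1$, $|\chi'|\le1$ and $|\chi''|\le2$.

The residual lies in $\mathcal G(1-\kappa',0,S,S)$. By Lemma 2.2, $J$ is negative dominant and $a|J_{ii}|\ge\delta S$. Moreover,

$$a|\partial J_{ij}|\le2S\nu/N^2=K\delta S\le Ka|J_{ii}|.$$

Thus $f$ is admissible.

On the line spanned by $\mathbf 1$,

$$G(u\mathbf 1)=-(1+S)\left(u+\frac\beta\nu\chi(\nu u)\right)\mathbf 1,\qquad M\mathbf 1=(1+S)(1-\beta)\mathbf 1.$$

In the variable $v=\nu u$, iteration (1.3) therefore becomes

$$v'=v-\frac{v+\beta\chi(v)}{1-\beta}=-\frac{2\beta}{1-\beta}\,(v-\arctan v).$$

Since $|\arctan v|<\pi/2$, there is $v_0=v_0(k,\delta)>0$ such that $|v'|>k|v|$ for $|v|\ge v_0$. The assertion follows with $C=2v_0/\delta$. If $k>1$, the inequality applies to every subsequent iterate. □

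In this example the solution of the differential equation is constant, the step size is arbitrarily small, and the iteration matrix is exact at $y^*$. For $\delta<2/3$ the modified Newton method nevertheless diverges from a distance of order $N^{-2}$. From the same starting point, given a bound for the initial error, the sign iteration (1.7) converges with the bound of Corollary 1.3.
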